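\documentclass[11pt,a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\dd}{\mathrm{d}}

\title{\bfseries Optimal parameter uncertainties in background-subtracted unbinned fits, with or without a mass model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Signal parameters are often measured in unbinned fits that remove background with \textit{sWeights}. The asymptotic covariance of such fits is known, but it relies on parametric models for the discriminating variable and guarantees coverage only for large samples. This paper determines the smallest covariance that a regular estimator can have in this problem, and gives an estimator that attains it. Its covariance never exceeds that of the \textit{sWeighted} fit and can be smaller by an arbitrarily large factor. Under explicit identifiability conditions, the result extends to a completely unknown background shape in the discriminating variable, and even to unknown shapes for both signal and background. The unknown shapes need not be smooth. Acceptance effects and several background components are included. In addition, confidence intervals are constructed that have at least nominal coverage at every sample size and asymptotically minimal length.
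\end{abstract}

\tableofcontents

\section{Introduction}

Many measurements in particle physics extract parameters from the distribution of a control variable $x$, such as a decay time, in a sample that contains background. The \textit{sPlot} technique~\cite{barlow,splot} avoids a model for the background in $x$. It derives event weights from a fit to a discriminating variable $y$, typically a mass, and these weights then multiply the signal log-likelihood. The result is known as the \textit{sFit}~\cite{xie}.

Langenbruch~\cite{langenbruch} derived the asymptotic covariance of the \textit{sFit}, including the effect of nuisance parameters in the mass fit. This remains the basis of the uncertainty calculation in the later work on custom orthogonal weight functions (COWs)~\cite{cows}. Three questions are left open. First, the \textit{sFit} variances in Ref.~\cite{langenbruch} are up to about nine times those of a fully parametric fit, and it is not determined how much of this loss is unavoidable. Second, both mass shapes have to be modelled. Third, the coverage statement is asymptotic. This paper answers the first question and removes the other two restrictions.

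Section~\ref{sec:general} introduces the model. The estimator, the confidence interval and the main theorem are given in Sec.~\ref{sec:main} and related to earlier work in Sec.~\ref{sec:previous}. Section~\ref{sec:splot} computes the exact excess covariance of the \textit{sFit}, and Sec.~\ref{sec:ident} shows when the mass models can be dropped. Two lifetime fits serve as examples in Sec.~\ref{sec:examples}, and Sec.~\ref{sec:conclusions} concludes. The theorem is proved in Apps.~\ref{app:span}--\ref{app:lower}.

\section{Unbinned fits with unmodelled components}
\label{sec:general}

As in an extended likelihood fit, the events $(x_e,y_e)$ form a Poisson process. Its intensity is $n\mu$, where $n$ is the known exposure and $\mu$ is a finite measure. Both variables may be multidimensional. For a measure $\rho$ we write $\rho(h)=\int h\,\dd\rho$, and $\rho^x$, $\rho^y$ for the marginals. The sample sum $\hat\mu(h)=n^{-1}\sum_e h(x_e,y_e)$ has mean $\mu(h)$ and variance $\mu(h^2)/n$.

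The model is
\begin{equation}
\mu=\epsilon\,\pi,\qquad \pi=\sigma_\theta+\sum_{k=1}^K g_k\otimes b_k .
\label{eq:model}
\end{equation}
The acceptance $\epsilon(x,y)$ is known, with $0<\epsilon_{\min}\le\epsilon\le1$. The parameter $\theta$ lies in a compact set $\Theta\subset\mathbb R^d$, and the measure $\sigma_\theta$ need not factorise. The $g_k$ are finite measures in $x$ and the $b_k$ are finite measures in $y$.

Each factor is either \textit{modelled}, meaning a known function of $\theta$, or \textit{free}, meaning arbitrary. Let $F_x$ be the set of $k$ for which $g_k$ is free, and $F_y$ the set for which $b_k$ is free. Every $k$ belongs to at least one of them, as fully modelled terms are part of $\sigma_\theta$. The modelled factors and $\sigma_\theta$ are twice continuously differentiable in total variation norm on a neighbourhood of $\Theta$.

The main application is $\pi=\nu f_\lambda\otimes s+g\otimes b$. Here $\nu$ is the signal yield per unit exposure, $f_\lambda$ the signal density in $x$, and $s$ and $b$ are the normalised mass shapes. The background $g$ is always free, and there are three levels of knowledge about the mass.
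\begin{description}
\item[Model I.] Both $s_\alpha$ and $b_\alpha$ are modelled. Then $\sigma_\theta=\nu f_\lambda\otimes s_\alpha$, $K=1$ and $\theta=(\nu,\lambda,\alpha)$. This is the setting of Ref.~\cite{langenbruch}.
\item[Model II.] As Model I, but $b$ is free.
\item[Model III.] Both $\nu s$ and $b$ are free. Then $\sigma_\theta=0$, $K=2$ and $\theta=\lambda$.
\end{description}
A non-factorising background of the type used for COWs corresponds to $K>1$ and $F_y=\emptyset$.

\subsection{Asymptotically optimal uncertainties}
\label{sec:main}

\paragraph{Estimating equations.}
Fix functions $\varphi_1,\varphi_2,\ldots$ of $x$, bounded by one, such that only the zero signed measure annihilates all of them. Fix functions $\chi_1,\chi_2,\ldots$ of $y$ with the same properties. Chebyshev polynomials on a bounded range are an example. The products $\varphi_i\chi_j$ then determine finite signed measures in $(x,y)$. We use the first $m$ functions of each list, where
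\[
m\to\infty,\qquad m=n^{o(1)},
\]
for instance $m=\lceil\ln n\rceil$. Put $T_{ij}=\varphi_i\chi_j/\epsilon$.

For a finite measure $\rho$, define a matrix $M(\theta,\rho)$ whose main block is
\begin{equation}
M_{ij}=\rho(T_{ij})-\sigma_\theta(\varphi_i\chi_j),\qquad i,j\le m .
\end{equation}
Add a row $(b_{k,\theta}(\chi_j))_j$ for each modelled $b_k$ and a column $(g_{k,\theta}(\varphi_i))_i$ for each modelled $g_k$. Entries where an added row meets an added column are zero. Every pair $(\theta,\mu)$ obeying Eq.~\ref{eq:model} satisfies
\begin{equation}
M(\theta,\mu)=\sum_{k=1}^K\bar g_k\bar b_k^{\,T}.
\label{eq:rank}
\end{equation}
Here $\bar g_k$ has the entries $g_k(\varphi_i)$ in the main rows, a one in the row added for $b_k$ if there is such a row, and zeros elsewhere. The vector $\bar b_k$ is defined symmetrically.

Let $r(\theta,\rho)$ be the vector of all $(K+1)\times(K+1)$ minors of $M(\theta,\rho)$. By Eq.~\ref{eq:rank}, $r(\theta,\mu)=0$ throughout the model, whatever the free factors are.

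\paragraph{Estimator.}
Define, as functions of $(\theta,\rho)$,
\begin{align}
c&=\sum_{i,j\le m}\frac{\partial r}{\partial M_{ij}}\,T_{ij}, &
D&=-\frac{\partial r}{\partial\theta^T}, &
\Omega&=\rho(cc^T)+\frac1m\mathbf 1,\nonumber\\
J_m&=D^T\Omega^{-1}D, &
A&=J_m^{-1}D^T\Omega^{-1}, &
h&=Ac .
\label{eq:defs}
\end{align}
If $J_m$ is singular, $J_m^{-1}$ is read as zero. The vector $h(x,y)$ plays the role of an event weight. With $\tilde\theta$ a measurable minimiser of the Euclidean norm $|r(\theta,\hat\mu)|$ over $\Theta$, the estimator and its covariance estimate are
\begin{equation}
\hat\theta=\tilde\theta+A(\tilde\theta,\hat\mu)\,r(\tilde\theta,\hat\mu),\qquad
\hat C=\frac1n J_m(\tilde\theta,\hat\mu)^{-1}.
\label{eq:estimator}
\end{equation}
They involve no density estimate and no splitting of the sample.

\paragraph{Confidence interval.}
Fix a combination $v^T\theta$ with $v\ne0$ and a confidence level $1-\gamma$, and take $m>\gamma^{-1/2}$. Let $z$ be the $1-\gamma/2$ quantile of the standard normal distribution. With $T$ running over the functions $1$, $T_{ij}$ and $T_{ij}T_{i'j'}$ with indices up to $m$, put
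\[
\|\rho\|_m^2=\sum_T\rho(T)^2,\qquad \Lambda(\rho)=\sum_T\rho(T^2).
\]
A hypothesis $(\theta',\mu')$ obeying Eq.~\ref{eq:model} is \textit{accepted} if
\begin{equation}
\|\hat\mu-\mu'\|_m\le m\sqrt{\Lambda(\mu')/n}
\qquad\text{and}\qquad
|(\hat\mu-\mu')(h')|\le Q' .
\label{eq:accept}
\end{equation}
Here $h'=v^Th(\theta',\mu')$, and $Q'$ is the $1-\gamma+m^{-2}$ quantile of $|(\hat\mu-\mu')(h')|$ for samples with intensity $n\mu'$. The interval is\footnote{The supremum of the empty set is zero. All statements about this interval are proved on measurable events, so measurability of the supremum is not needed.}
\begin{equation}
v^T\hat\theta\pm\max\Bigl\{z\sqrt{v^T\hat Cv},\ \sup_{\text{accepted}}|v^T(\theta'-\hat\theta)|\Bigr\}.
\label{eq:interval}
\end{equation}

\paragraph{Information.}
From now on $(\theta_0,\mu)$ denotes the truth. The first condition is one of regularity.
\begin{enumerate}[label=(\Alph*)]
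\item The point $\theta_0$ is interior to $\Theta$. The square roots of the densities of $\sigma_\theta$ and of the modelled factors are differentiable in $L^2$ at $\theta_0$. No factor is zero, the $b_k$ with $k\in F_x$ are linearly independent, and so are the $g_k$ with $k\in F_y$.
\end{enumerate}
Let $\pi_\theta$ be Eq.~\ref{eq:model} with the free factors held at their true values. The score $\ell$ is defined by $\partial_\theta\pi_\theta|_{\theta_0}=\ell\,\pi$, and its components lie in $L^2(\mu)$ by (A). Changes of the free factors are described by the space $\calT$ of all $\omega\in L^2(\mu)$ for which
\begin{equation}
\omega\,\pi=\sum_{k\in F_x}a_k\otimes b_k+\sum_{k\in F_y}g_k\otimes a'_k
\label{eq:tangent}
\end{equation}
with finite signed measures $a_k$, $a'_k$. This space is closed (App.~\ref{app:span}). With $\ell^*$ the projection of $\ell$ onto $\calT^\perp$, put
\begin{equation}
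J=\mu(\ell^*\ell^{*T}),\qquad \psi^*=J^{-1}\ell^*,\qquad \varsigma^2=v^TJ^{-1}v .
\end{equation}
The second condition is identifiability, which is made explicit in Sec.~\ref{sec:ident}. The third is needed only for the lower bound.
\begin{enumerate}[label=(\Alph*),start=2]
\item The matrix $J$ is non-singular. For each $\theta\in\Theta\setminus\{\theta_0\}$, the rank of $M(\theta,\mu)$ exceeds $K$ for some $m$.
\item We have $\pi^x\ll g_k$ for $k\in F_x$ and $\pi^y\ll b_k$ for $k\in F_y$. In addition, one of the following holds: $F_y=\emptyset$; or $K=1$ and both factors are free; or $\pi^x\otimes\pi^y\le\mathrm{const}\cdot\pi$.
\end{enumerate}
In Models I and II, condition (C) only says that no region of $x$ (in Model II, of $x$ or of $y$) contains signal but no background at all.

\begin{theorem}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Under (A) and (B),
\[
\sqrt n\,(\hat\theta-\theta_0)=\sqrt n\,(\hat\mu-\mu)(\psi^*)+o_P(1),
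\]
which converges in distribution to $N(0,J^{-1})$. Moreover $n\hat C\to J^{-1}$ in probability.
\item For every $n$ and every intensity of the form in Eq.~\ref{eq:model}, the interval in Eq.~\ref{eq:interval} contains $v^T\theta_0$ with probability at least $1-\gamma$. Under (A) and (B) its half-width is $(z\varsigma+o_P(1))/\sqrt n$.
\item Under (A), (B) and (C), neither result can be improved. The limit distribution of any regular estimator has covariance at least $J^{-1}$. If intervals have coverage at least $1-\gamma$ throughout the model, and half-width at most $(\Delta+o_P(1))/\sqrt n$ at $\mu$ for a constant $\Delta$, then $\Delta\ge z\varsigma$.
\end{enumerate}
\end{theorem}

An estimator is called regular if the limit distribution of its scaled error is unchanged when $\theta$ and the free factors are perturbed at order $n^{-1/2}$, as in Eq.~\ref{eq:submodel}. The estimator $\hat\theta$ has this property. The coverage statement in (ii) needs none of the three conditions.

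\subsection{Previous approaches}
\label{sec:previous}

\begin{enumerate}[label=(\alph*)]
\item Reference~\cite{langenbruch} gives the covariance of one estimator in Model~I. COWs~\cite{cows} allow more components and acceptance effects. They still need a model or a finite basis for the background in $y$, and they are optimised among functions of $y$ alone.
\item Schafer, Wasserman and Kuusela~\cite{swk} study the nonparametric estimation of the signal density. They optimise the weight for a kernel estimate at a given point, and note that the optimum depends on an unknown density. With two variables and unknown mass shapes the density is not identified~\cite{hallzhou}, and they give bounds on it. In Models II and III, identification comes instead from the parametric form of $f_\lambda$, which the \textit{sFit} assumes anyway.
\item Kasahara and Shimotsu~\cite{kasahara} use the rank of a matrix of probabilities to bound the number of mixture components. Gassiat, Rousseau and Vernet~\cite{grv} estimate mixture weights efficiently by refining partitions, given at least three conditionally independent variables. Banerjee and Algeri~\cite{banerjee} treat the different problem of detecting a signal over an unknown background.
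\item The general tools used here are established ones. Equation~\ref{eq:estimator} is a one-step generalised method of moments estimator~\cite{hansen}. Reaching efficiency with a growing set of moments goes back to Chamberlain~\cite{chamberlain}, and regularising their covariance to Carrasco and Florens~\cite{carrasco}. The projection defining $J$ is the standard one of semiparametric theory~\cite{bkrw}, and the last alternative in (C) appears in Ref.~\cite{brw}. Equation~\ref{eq:accept} is a Neyman construction with a preliminary confidence set, following Berger and Boos~\cite{berger}. Romano and Wolf~\cite{romano} combined finite-sample coverage with asymptotic efficiency for the mean of a bounded variable.
\end{enumerate}
To our knowledge, an efficiency bound with an estimator attaining it has not been given before for any of Models I--III, nor have intervals with the properties in (ii).

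\section{\textit{sWeights} and the inclusion of unknown shapes}

In this section $\epsilon=1$, $\nu>0$, $g\neq0$ and $s\ne b$. We write $S_\theta=\nu f_\lambda$.

\subsection{Comparison with the \textit{sFit}}
\label{sec:splot}

In Model~I, let $\nu_b=g(1)$ and $\eta=(\nu,\nu_b,\alpha)$, and let $p_\eta=\nu s_\alpha+\nu_bb_\alpha$ be the mass intensity. The \textit{sWeight} is
\begin{equation}
w=\frac{V_{ss}s+V_{sb}b}{p},\qquad V^{-1}=\int\frac{(s,b)^T(s,b)}{p}\,\dd y ,
\label{eq:sweight}
\end{equation}
so that $\int ws\,\dd y=1$ and $\int wb\,\dd y=0$. The \textit{sFit} takes $\hat\eta$ from the extended mass fit and uses $\hat V^{-1}=\hat\mu\bigl((\hat s,\hat b)^T(\hat s,\hat b)/\hat p^2\bigr)$. It then solves $\hat\mu(\hat w\,u_\lambda)=0$, where $u_\lambda=\partial_\lambda\ln f_\lambda$. For this comparison we assume, as in Ref.~\cite{langenbruch}, that these estimators are consistent and that their estimating equations can be expanded to first order. Put
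\[
q=\frac bp,\quad \kappa=g(u),\quad \beta=\mu(w\,\partial_\eta q),\quad
H=\nu\!\int\! uu^Tf\,\dd x,\quad I_\eta=\int\frac{\partial_\eta p\,\partial_\eta p^T}{p}\,\dd y .
\]

The definition of $\hat V$ gives $\hat\mu(\hat w\hat q)=0$ exactly. The \textit{sFit} therefore also solves $\hat\mu\bigl(\hat w(u_\lambda-\kappa\hat q)\bigr)=0$. Since $E(u\,|\,y)=\kappa q(y)$, the expectation of the left-hand side does not respond to a change of the weight function at the true parameters. Its derivative with respect to $\lambda$ is $-H$, and its derivative with respect to $\eta$, through $q$, is $-\kappa\beta^T$. To first order $\hat\eta-\eta=I_\eta^{-1}(\hat\mu-\mu)(\partial_\eta\ln p)$. The error of the \textit{sFit} is thus $(\hat\mu-\mu)(\psi_s)+o_P(n^{-1/2})$ with
\begin{equation}
\psi_s=H^{-1}\bigl[w(u-\kappa q)-\kappa\,\beta^TI_\eta^{-1}\partial_\eta\ln p\bigr].
\end{equation}
The two terms are orthogonal, because the first has conditional mean zero given $y$. The asymptotic covariance of Ref.~\cite{langenbruch}, with nuisance parameters included, therefore has the closed form
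\begin{equation}
nC_{\textit{sFit}}=H^{-1}\Bigl[\mu\bigl(w^2(u-\kappa q)(u-\kappa q)^T\bigr)+(\beta^TI_\eta^{-1}\beta)\,\kappa\kappa^T\Bigr]H^{-1}.
\label{eq:sfit}
\end{equation}

To compare it with $J^{-1}$, take a perturbation $\rho=(\ell^T\delta\theta+\omega)\pi$ with $\omega\in\calT$, so that $\omega\pi=a\otimes b$. Its mass marginal is $\delta p=\partial_\eta p^T\delta\eta$, where $\delta\nu_b=a(1)$. Direct integration gives
\[
\rho\bigl(w(u-\kappa q)\bigr)=H\delta\lambda+\kappa\!\int\! w\,(\delta b-q\,\delta p)\,\dd y=H\delta\lambda+\kappa\beta^T\delta\eta,
\qquad
\rho(\partial_\eta\ln p)=I_\eta\delta\eta .
\]
Hence $\rho(\psi_s)=\delta\lambda$. The $\lambda$ components $\psi^*_\lambda$ of $\psi^*$ obey the same identity. The difference $\psi_s-\psi^*_\lambda$ is therefore orthogonal to $\ell$ and to $\calT$, and so to $\psi^*$. This proves
\begin{equation}
nC_{\textit{sFit}}=(J^{-1})_{\lambda\lambda}+\mu\bigl((\psi_s-\psi^*_\lambda)(\psi_s-\psi^*_\lambda)^T\bigr).
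\label{eq:gap}
\end{equation}
The last term is positive semidefinite, so Eq.~\ref{eq:estimator} is asymptotically never less precise than the \textit{sFit}.

\subsubsection{Known shapes and local \textit{sWeights}}

The bound is explicit when $s$ and $b$ are known and $S$ and $g$ have positive densities. Let $V(x)$ and $w(y|x)$ be given by Eq.~\ref{eq:sweight} with $p$ replaced by $\mu(x,y)=S(x)s(y)+g(x)b(y)$. The score is $\partial_\theta S\,s/\mu$, and $\calT$ consists of the square-integrable functions $a(x)b/\mu$. The projection can be carried out separately at each $x$, which gives
\begin{equation}
\ell^*=\frac{\partial_\theta S(x)}{V_{ss}(x)}\,w(y|x),\qquad
J=\int\frac{\partial_\theta S\,\partial_\theta S^T}{V_{ss}(x)}\,\dd x .
\label{eq:local}
\end{equation}
The optimal fit thus uses the \textit{sWeight} for the local purity, and weights each $x$ by the inverse variance of the local signal yield. It is the unbinned counterpart of the familiar practice of fitting the mass in bins of $x$. If $g\propto f$, then $\kappa=0$, $w(y|x)=w(y)$ and $V_{ss}(x)\propto f(x)$, and the excess in Eq.~\ref{eq:gap} vanishes.

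\subsection{Identifiability with and without mass models}
\label{sec:ident}

The matrix $J$ is singular exactly when $\xi^T\ell\in\calT$ for some $\xi\ne0$. This can be tested by integrating Eq.~\ref{eq:tangent} over $y$ against a bounded function $\chi$ with $s(\chi)=1$ and $b(\chi)=0$. Condition (B) then takes the following forms.

\paragraph{Model I.} For known shapes, $M(\theta,\mu)$ has rank one for all large $m$ exactly when $S_\theta=S_{\theta_0}$. So (B) holds if and only if $S_\theta\ne S_{\theta_0}$ for $\theta\ne\theta_0$ and the components of $\partial_\theta S$ are linearly independent. With shape parameters, rank one means $\pi-\sigma_\theta=a\otimes b_\alpha$. Integrating this relation, or Eq.~\ref{eq:tangent}, over $x$ reduces the question to the case of known shapes, provided that $I_\eta$ is non-singular and the mass fit is identifiable for a background yield of either sign.

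\paragraph{Model II with known $s$.} The measure $\pi-\sigma_\theta=(S_{\theta_0}-S_\theta)\otimes s+g\otimes b$ has rank one exactly when $S_{\theta_0}-S_\theta$ is a multiple of $g$. So (B) holds if and only if this happens only at $\theta_0$, and $g$ and the components of $\partial_\theta S$ are linearly independent.

\paragraph{Model III.} For large $m$, the columns of the main block span the moment vectors of $f_{\lambda_0}$ and $g$, and the added column is that of $f_\lambda$. So (B) holds if and only if
\begin{equation}
f_\lambda\notin\mathrm{span}(f_{\lambda_0},g)\ \text{ for }\lambda\ne\lambda_0,
\qquad f,\ g,\ \partial_{\lambda_1}f,\ldots,\partial_{\lambda_d}f\ \text{ are linearly independent}.
\end{equation}
The only requirement on the mass shapes is that they differ. The signal yield is not a parameter of this model and is not measured.

\section{Examples}
\label{sec:examples}

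\subsection{Lifetime fit with sideband subtraction}

Let $y$ take two values, signal window and sideband, with $s=(1,0)$ and $b=(\frac12,\frac12)$. The signal in the decay time $t\ge0$ is $S=\nu\,e^{-t/\tau}/\tau$, with true values $\nu=\tau=1$. Half of the background is distributed like the signal, and half is delayed by $t_0>0$:
\[
g(t)=\tfrac12e^{-t}+\tfrac12e^{-(t-t_0)}\,1_{t>t_0}.
\]
The signal fraction is one half for every $t_0$. The jump of $g$ ensures (B) in all three models.

With both mass shapes known, the \textit{sWeights} are $\pm1$. Since $u=t-1$ and $H=1$,
\begin{equation}
nC_{\textit{sFit}}=\int(t-1)^2(S+g)\,\dd t=2+\tfrac12t_0^2 .
\end{equation}
In Eq.~\ref{eq:local} one finds $V_{ss}(t)=S+g$. As $s$ and $b$ span all measures in $y$, freeing the mass shapes adds only the direction $g\otimes s$ to the yield direction $S\otimes s$. The information on $\tau$, that is $1/(J^{-1})_{\tau\tau}$, is therefore
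\[
\min_{k_1,k_2}\int\Bigl(t-1-k_1-k_2\frac gS\Bigr)^2\frac{S^2}{S+g}\,\dd t ,
\]
with $k_2=0$ in Model~I. The ratio $g/S$ takes one value on each side of $t_0$, so the minimum follows from splitting a variance into parts within and between two groups. With $\delta=e^{-t_0}$, the group weights are $R_1=\frac23(1-\delta)$ and $R_2=2\delta^2/(1+3\delta)$, and the information is
\begin{equation}
J_{\rm II}=J_{\rm III}=\frac23\Bigl(1-\delta-\frac{\delta\,t_0^2}{1-\delta}\Bigr)+R_2,\qquad
J_{\rm I}=J_{\rm II}+\frac{R_1R_2}{R_1+R_2}\,\frac{t_0^2}{(1-\delta)^2}.
\end{equation}

Table~\ref{tab:var} gives numerical values. For $t_0\to\infty$ the optimal variances tend to $3/2$, whereas that of the \textit{sFit} diverges. At fixed signal fraction, the \textit{sFit} with exactly known mass shapes can thus be worse by any factor than an estimator that knows neither shape. For small $t_0$, where signal and background have similar time distributions, the mass model remains valuable.

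\begin{table}[ht]
\centering
\begin{tabular}{lrrrrr}\hline
$t_0$ & 1 & 2 & 3 & 5 & 10\\\hline\hline
\textit{sFit}, known mass shapes & 2.50 & 4.00 & 6.50 & 14.50 & 52.00\\
Eq.~\ref{eq:estimator}, known mass shapes & 2.45 & 3.14 & 2.73 & 1.81 & 1.51\\
Eq.~\ref{eq:estimator}, Models II and III & 6.17 & 5.40 & 3.09 & 1.82 & 1.51\\\hline
\end{tabular}
\caption{Asymptotic variance of $\sqrt n\,(\hat\tau-\tau)$, calculated analytically.\label{tab:var}}
\end{table}

\subsection{Lifetime fit with a Gaussian mass peak}

The study in Ref.~\cite{langenbruch} has a fixed Gaussian mass peak and an exponential signal in $t$. Its backgrounds in $t$ are Gaussian, triangular, flat, or exponential with a lifetime $\tau_b\ne\tau_0$. None of them is a combination of $e^{-t/\tau_0}$ and $te^{-t/\tau_0}$. The first three are not combinations of two decaying exponentials either, so by Sec.~\ref{sec:ident} condition (B) holds in Models II and III.

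For the exponential background, the linear independence of distinct exponentials gives (B) in Model~II. In Model~III it gives (B) if $\Theta$ excludes $\tau_b$, which prevents signal and background from exchanging roles. In all four cases the background mass model can therefore be dropped.

\section{Conclusions}
\label{sec:conclusions}

This paper gives the optimal asymptotic covariance for unbinned fits with unmodelled background, an estimator that attains it, and intervals of asymptotically minimal length that cover at every sample size. The covariance of the \textit{sFit} exceeds the optimum by the term in Eq.~\ref{eq:gap}, which can be arbitrarily large. When the signal is parameterised in the control variable, a mass model is not needed, subject to the conditions of Sec.~\ref{sec:ident}.

The number of components and the acceptance are taken as known. The optimality statements are limits at a fixed true intensity, and the best choice of $m$ for a given sample has not been studied. The estimator and $\hat C$ require one minimisation over $\theta$ and linear algebra. The interval with guaranteed coverage requires a search over hypotheses, for which no fast algorithm is claimed.

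\appendix

\section{Span of the estimating functions}
\label{app:span}

Throughout the appendices, a subscript $0$ on a quantity from Eq.~\ref{eq:defs} denotes its value at $(\theta_0,\mu)$. The following lemma shows that the minors discard no information about $\theta$.

\begin{lemma}
\label{lem:span}
Under (A), a function $\omega\in L^2(\mu)$ is orthogonal to all components of $c_0$, for all $m$, if and only if $\omega\in\calT$. Hence $\calT$ is closed, and these components span a dense subspace of $\calT^\perp$.
\end{lemma}

\begin{proof}
Increasing $m$ only appends components to $c_0$, so we may take $m$ large. The $\bar g_k$ are then linearly independent. Indeed, in a vanishing combination the added rows force the coefficients with $k\notin F_y$ to be zero, and (A) does the same for the others. The $\bar b_k$ are independent for the same reason. So $M(\theta_0,\mu)$ has rank $K$, its left null vectors are the vectors orthogonal to all $\bar g_k$, and its right null vectors are those orthogonal to all $\bar b_k$.

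At a matrix of rank $K$, the differentials of the $(K+1)$-minors span the same space as the forms $\delta M\mapsto\xi^T\delta M\,\zeta$, with $\xi$ a left and $\zeta$ a right null vector. This is immediate for the matrix $\mathrm{diag}(\mathbf 1_K,0)$. The general case follows because, by the Cauchy--Binet formula, invertible row and column operations preserve the span of the minors.

For $k\notin F_y$, the constraint $\xi^T\bar g_k=0$ merely fixes the entry of $\xi$ in an added row. For $k\in F_y$ it reads $g_k(\varphi)=0$, where $\varphi=\sum_{i\le m}\xi_i\varphi_i$. The same holds for $\zeta$. As $m$ varies, the components of $c_0$ therefore span the same space as the functions $\varphi(x)\chi(y)/\epsilon$, where $\varphi$ and $\chi$ are finite combinations of test functions with
\[
g_k(\varphi)=0\quad(k\in F_y),\qquad b_k(\chi)=0\quad(k\in F_x).
\]
Orthogonality of $\omega$ to these functions means that $\rho=\omega\pi$ satisfies $\rho(\varphi\chi)=0$. This clearly holds for $\omega\in\calT$.

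Conversely, suppose that it holds. By (A) there are finite combinations $\varphi_k^*$ with $g_l(\varphi^*_k)=\delta_{kl}$ for $k,l\in F_y$, and $\chi_k^*$ with $b_l(\chi_k^*)=\delta_{kl}$ for $k,l\in F_x$. Take
\[
\varphi=\varphi_i-\sum_{k\in F_y}g_k(\varphi_i)\,\varphi_k^*,\qquad
\chi=\chi_j-\sum_{k\in F_x}b_k(\chi_j)\,\chi_k^* .
\]
Expanding $\rho(\varphi\chi)=0$ shows that the two sides of Eq.~\ref{eq:tangent} agree on $\varphi_i\chi_j$ if
\begin{equation}
a_k=(\chi_k^*\rho)^x,\qquad
a'_k=(\varphi_k^*\rho)^y-\sum_{l\in F_x}\rho(\varphi_k^*\chi_l^*)\,b_l .
\label{eq:ak}
\end{equation}
As these products determine measures, $\omega\in\calT$.
\end{proof}

\section{Covariance determination}
\label{app:cov}

This appendix proves part (i) of the theorem.

\subsection{Limit of the weights}

Differentiating the identity $r(\theta,\epsilon\pi_\theta)=0$ gives $D_0=\mu(c_0\ell^T)$. By Lemma~\ref{lem:span} this equals $\mu(c_0\ell^{*T})$. For $\xi\in\mathbb R^d$, completing the square then gives
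\[
\min_\zeta\Bigl\{\mu\bigl((\zeta^Tc_0-\xi^T\ell^*)^2\bigr)+\frac{|\zeta|^2}{m}\Bigr\}=\xi^T(J-J_{m,0})\,\xi ,
\]
with the minimum at $\zeta=\Omega_0^{-1}D_0\xi$. By Lemma~\ref{lem:span}, $\xi^T\ell^*$ can be approximated arbitrarily well by a fixed finite combination of components of $c_0$. The penalty of a fixed combination vanishes as $m\to\infty$, so the minimum tends to zero. Consequently $D_0^T\Omega_0^{-1}c_0\to\ell^*$ in $L^2(\mu)$, and
\begin{equation}
J_{m,0}\to J,\qquad h_0\to\psi^*\ \text{ in }L^2(\mu).
\label{eq:limit}
\end{equation}

\subsection{Expansion near the true values}
\label{app:expansion}

Let $\calN_n$ be the set of pairs $(\theta,\rho)$ with $\rho\ge0$ and $|\theta-\theta_0|+\|\rho-\mu\|_m\le n^{-2/5}$. All bounds in this subsection are uniform on $\calN_n$.

The entries of $M$ and their first two derivatives in $\theta$ are bounded independently of $m$. Each minor is a fixed polynomial in $(K+1)^2$ entries, and the number of minors is at most $(m+K)^{2K+2}=n^{o(1)}$. Hence $D$, $\Omega$ and the coefficients of the $T_{ij}$ in $c$ have norm at most $n^{o(1)}$, and differ from their values at $(\theta_0,\mu)$ by at most $n^{-2/5+o(1)}$.

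Since $\rho\ge0$, the operator norm of $\Omega^{-1}$ is at most $m$. The identity $\Omega^{-1}-\Omega_0^{-1}=\Omega^{-1}(\Omega_0-\Omega)\Omega_0^{-1}$ extends both bounds to $\Omega^{-1}$, and so to $J_m$. By Eq.~\ref{eq:limit} and (B), $J_m$ is invertible for large $n$ and $J_m^{-1}\to J^{-1}$. Both bounds therefore also hold for $A$ and for the coefficients of the $T_{ij}$ in $h$.

Taylor's theorem gives
\[
r(\theta,\rho)=-D_0(\theta-\theta_0)+(\rho-\mu)(c_0)+O(n^{-4/5+o(1)}),
\]
and in particular $|r|\le n^{-2/5+o(1)}$. Using $A_0D_0=\mathbf 1$, we obtain
\begin{equation}
A(\theta,\rho)\,r(\theta,\rho)=-(\theta-\theta_0)+(\rho-\mu)(h_0)+O(n^{-4/5+o(1)}).
\label{eq:expansion}
\end{equation}

\subsection{Localisation}

There are constants $m_1$ and $k_1>0$ such that
\begin{equation}
|r(\theta,\mu)|\ge k_1|\theta-\theta_0|\qquad\text{for all }\theta\in\Theta,\ m\ge m_1 .
\label{eq:separation}
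\end{equation}
To see this, note that $|r|$ is non-decreasing in $m$. By Eq.~\ref{eq:limit}, $D_0$ has full column rank for some fixed $m$, which gives the inequality on an open ball around $\theta_0$. The rest of $\Theta$ is compact. By (B) it is covered by the open sets $\{\theta:r(\theta,\mu)\ne0\}$, which increase with $m$. One of them covers it, and $|r|$ has a positive minimum on this compact set.

For $\|\rho-\mu\|_m\le1$ we also have $|r(\theta,\rho)-r(\theta,\mu)|\le n^{o(1)}\|\rho-\mu\|_m$, uniformly on $\Theta$. Together with $r(\theta_0,\mu)=0$ and Eq.~\ref{eq:separation}, this gives for such $\rho$
\begin{equation}
|r(\theta,\rho)|\le|r(\theta_0,\rho)|\quad\Longrightarrow\quad|\theta-\theta_0|\le n^{o(1)}\|\rho-\mu\|_m .
\label{eq:localise}
\end{equation}

\subsection{Resulting covariance}

We have $E\|\hat\mu-\mu\|_m^2=\Lambda(\mu)/n$, and every measure $\rho\geq0$ satisfies
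\begin{equation}
\Lambda(\rho)\le3m^4\epsilon_{\min}^{-4}\,\rho(1).
\label{eq:Lambda}
\end{equation}
By Markov's inequality, the event
\[
G_n=\bigl\{\|\hat\mu-\mu\|_m\le m\sqrt{\Lambda(\mu)/n}\bigr\}
\]
has probability at least $1-m^{-2}$. On $G_n$ we have $\|\hat\mu-\mu\|_m\le n^{-1/2+o(1)}$, so Eq.~\ref{eq:localise} places $(\tilde\theta,\hat\mu)$ in $\calN_n$ for large $n$. It follows that $n\hat C\to J^{-1}$ in probability. By Eq.~\ref{eq:expansion}, on $G_n$,
\begin{equation}
\hat\theta-\theta_0=(\hat\mu-\mu)(h_0)+o(n^{-1/2}).
\label{eq:linear}
\end{equation}
The function $h_0$ is not random, so the mean square of $\sqrt n\,(\hat\mu-\mu)(h_0-\psi^*)$ is $\mu(|h_0-\psi^*|^2)$. This tends to zero by Eq.~\ref{eq:limit}. The central limit theorem for $\sqrt n\,(\hat\mu-\mu)(\psi^*)$, whose covariance is $J^{-1}$, completes the proof of (i). \qed

\section{Coverage and length of the interval}
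\label{app:interval}

This appendix proves part (ii) of the theorem.

\subsection{Coverage}

The true hypothesis fails the first requirement in Eq.~\ref{eq:accept} with probability at most $m^{-2}$, by Markov's inequality. It fails the second with probability at most $\gamma-m^{-2}$, by the definition of the quantile. It is therefore accepted with probability at least $1-\gamma$, and in that case the interval contains $v^T\theta_0$.

\subsection{Length}

Assume (A) and (B) and work on $G_n$. The following bounds are uniform over accepted hypotheses $(\theta',\mu')$.

The first requirement and Eq.~\ref{eq:Lambda} give $|\hat\mu(1)-\mu'(1)|\le n^{-1/2+o(1)}\sqrt{\mu'(1)}$. Since $\hat\mu(1)$ is bounded on $G_n$, so is $\mu'(1)$. Thus $\|\hat\mu-\mu'\|_m$ and $\|\mu'-\mu\|_m$ are at most $n^{-1/2+o(1)}$. Because $r(\theta',\mu')=0$, Eq.~\ref{eq:localise} shows that $(\theta',\mu')\in\calN_n$ for large $n$. Equation~\ref{eq:expansion} then gives
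\[
\theta'-\theta_0=(\mu'-\mu)(h_0)+o(n^{-1/2}).
\]
Subtract this from Eq.~\ref{eq:linear}. The coefficients of $h'$ and $v^Th_0$ differ by at most $n^{-2/5+o(1)}$, so
\begin{equation}
|v^T(\hat\theta-\theta')|=|(\hat\mu-\mu')(h')|+o(n^{-1/2})\le Q'+o(n^{-1/2}).
\label{eq:length}
\end{equation}

It remains to evaluate $Q'$. Take any sequence of hypotheses in $\calN_n$. The seminorm $\|\cdot\|_m$ includes the products $T_{ij}T_{i'j'}$, so App.~\ref{app:expansion} and Eq.~\ref{eq:limit} give $\mu'(h'^2)\to\varsigma^2$ and $\sup|h'|\le n^{o(1)}$. Under $\mu'$, the characteristic exponent of $\sqrt n\,(\hat\mu-\mu')(h')$ at $\xi\in\mathbb R$ is
\[
n\,\mu'\Bigl(e^{i\xi h'/\sqrt n}-1-\frac{i\xi h'}{\sqrt n}\Bigr)
=-\frac{\xi^2}2\,\mu'(h'^2)\Bigl(1+O\Bigl(\frac{\sup|h'|}{\sqrt n}\Bigr)\Bigr)\to-\frac{\xi^2\varsigma^2}{2}.
\]
The limit distribution is $N(0,\varsigma^2)$, so $\sqrt n\,Q'\to z\varsigma$. As the sequence was arbitrary, the convergence is uniform on $\calN_n$. By Eq.~\ref{eq:length}, the supremum in Eq.~\ref{eq:interval} is at most $(z\varsigma+o(1))/\sqrt n$ on $G_n$. The other term in the maximum is $(z\varsigma+o_P(1))/\sqrt n$ by (i). \qed

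\section{Lower bound}
\label{app:lower}

This appendix proves part (iii) of the theorem.

\subsection{Approximation by bounded perturbations}

The signed measures in Eq.~\ref{eq:tangent} need not correspond to perturbations that keep the factors non-negative. Let $\calT_0\subset\calT$ consist of the elements with $a_k=U_kg_k$ and $a'_k=U'_kb_k$ for bounded functions $U_k(x)$ and $U'_k(y)$.

\begin{lemma}
\label{lem:dense}
Under (A) and (C), $\calT_0$ is dense in $\calT$.
\end{lemma}

\begin{proof}
The norms of $L^2(\mu)$ and $L^2(\pi)$ are equivalent, and we use the latter. Note that $g_k\le\pi^x/b_k(1)$ and $b_k\le\pi^y/g_k(1)$. Let $\omega\in\calT$, with $a_k$ and $a'_k$ given by Eq.~\ref{eq:ak}. Conditional expectation is a contraction in $L^2$, so $a_k$ has a density in $L^2(\pi^x)$ and $a'_k$ has a density in $L^2(\pi^y)$. By (C) we can write $a_k=U_kg_k$ and $a'_k=U'_kb_k$ with finite, possibly unbounded, functions. In each case of (C) we truncate at a level $L\to\infty$ and apply dominated convergence.

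If $F_y=\emptyset$, multiply $\omega$ by the indicator of $\{x:\max_k|U_k(x)|\le L\}$. The product lies in $\calT_0$ and is bounded in modulus by $|\omega|$.

If $K=1$ and both factors are free, then $\omega\pi=(U+U')\,g\otimes b$. Clip both $U$ and $U'$ to $[-L,L]$. Clipping is odd and has Lipschitz constant one, so the clipped functions satisfy $|U_L(x)+U'_L(y)|\le|U(x)+U'(y)|$. The corresponding element of $\calT_0$ is again bounded in modulus by $|\omega|$.

In the third case, $\pi^x\otimes b_k$ and $g_k\otimes\pi^y$ are bounded by multiples of $\pi$. Each term in Eq.~\ref{eq:tangent} then has its own density in $L^2(\pi)$, and the terms can be truncated separately.
\end{proof}

\subsection{Resulting bound}

By Lemma~\ref{lem:dense} there are vectors $\omega_L$ with components in $\calT_0$ that converge to $\ell-\ell^*$. Let $U_k$ and $U'_k$ now denote the bounded vector-valued functions belonging to $\omega_L$. Consider the parametric submodel $\mu_\theta$ in which the free factors are
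\begin{equation}
\bigl(1-(\theta-\theta_0)^TU_k\bigr)g_k\quad(k\in F_x),\qquad
\bigl(1-(\theta-\theta_0)^TU'_k\bigr)b_k\quad(k\in F_y).
\label{eq:submodel}
\end{equation}
They are non-negative for $\theta$ near $\theta_0$. The score is $\ell_L=\ell-\omega_L$, and the information $J_{(L)}=\mu(\ell_L\ell_L^T)$ tends to $J$ as $L\to\infty$.

We check that this submodel is locally asymptotically normal. The root density of each of its $K+1$ components is differentiable in $L^2$. By non-negativity, the derivative vanishes where that component does. The root density of $\mu_\theta$ is the Euclidean norm of the vector of these roots. The norm is Lipschitz and is smooth away from the origin, so dominated convergence applies. For $\theta=\theta_0+\xi/\sqrt n$ and $W_n=\sqrt{\dd\mu_\theta/\dd\mu}-1$, it shows that $\sqrt n\,W_n\to\xi^T\ell_L/2$ in $L^2(\mu)$, and that the part of $\mu_\theta$ singular to $\mu$ has mass $o(1/n)$.

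It follows that $\max_e|W_n(x_e,y_e)|\to0$ and $\sum_eW_n^2(x_e,y_e)\to\xi^TJ_{(L)}\xi/4$ in probability. The logarithm of the likelihood ratio is therefore
\[
2\sum_e\ln(1+W_n)-n\mu(2W_n+W_n^2)+o(1)
=\sqrt n\,(\hat\mu-\mu)(\xi^T\ell_L)-\tfrac12\xi^TJ_{(L)}\xi+o_P(1),
\]
which is local asymptotic normality. In particular, these alternatives are contiguous to the truth. Since $\mu(\psi^*\ell_L^T)=\mathbf 1$ for any choice of bounded $U_k$ and $U'_k$, part (i) and Le Cam's third lemma show that $\hat\theta$ is regular.

We use two theorems of H\'ajek and Le Cam for locally asymptotically normal models~\cite[Thms.~3.11.2 and 3.11.5]{vw}. The convolution theorem states that the limit distribution of a regular estimator is the convolution of $N(0,J_{(L)}^{-1})$ with another distribution. Its covariance is thus at least $J_{(L)}^{-1}$, and $L\to\infty$ gives the first claim.

The local asymptotic minimax theorem states that, for any estimators $Z_n$ of $v^T\theta$ and any $\Delta'>0$,
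\[
\sup_\Xi\,\liminf_{n\to\infty}\,\max_{\xi\in\Xi}P_\theta\bigl(\sqrt n\,|Z_n-v^T\theta|>\Delta'\bigr)\ge P\bigl(|N(0,v^TJ_{(L)}^{-1}v)|>\Delta'\bigr),
\]
where $\theta=\theta_0+\xi/\sqrt n$ and $\Xi$ runs over finite sets. Let $Z_n$ be the midpoint of the given intervals, and let $\Delta'>\Delta$. By contiguity, the half-width is at most $\Delta'/\sqrt n$ with probability tending to one under each of these alternatives. Coverage then bounds the left-hand side by $\gamma$. Hence $\Delta'\ge z\,(v^TJ_{(L)}^{-1}v)^{1/2}$. Letting $\Delta'\downarrow\Delta$ and $L\to\infty$ gives $\Delta\ge z\varsigma$. \qed

\end{document}
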